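# How Much Memory Can a Dynamic Semantically Constrained Allocation Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantically constrained memory allocation lets two embeddings share memory cells in proportion to their Jaccard similarity on $N$ stored samples. Its MinHash solution handles any future value, but reaches at most $N$ cells per embedding coordinate, whatever the memory budget. We ask whether every such solution has this limit. We show that, with additive error $\epsilon$, the largest number of cells per coordinate that can be effectively used is

$$\Theta(N)\cdot\exp\!\big(N e^{-\Theta(1/\epsilon)}\big).$$

Hence the limit is unavoidable until $\epsilon$ is of order $1/\log N$, and a further constant factor in $\epsilon$ makes $\exp(\sqrt N)$ cells usable. The upper bound is a robust counterpart of a theorem of Broder and Mitzenmacher on exact schemes. The lower bound comes from a modification of any locality sensitive hash that removes all collisions within a well-separated vocabulary.

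## 1 Introduction

Embedding tables take up most of the memory of a recommendation model. Desai, Pan, Sun, Chou and Shrivastava [1] compress them by letting similar categorical values read the same cells. Their LSH based memory allocation (LMA) represents a value by the set of stored samples in which it occurs, and chooses its cells by MinHash. The scheme is *dynamic*: a new value receives cells without any old value being moved.

**Unused memory:** A MinHash of a set of sample ids is one of those ids. With $N$ stored samples and embedding dimension $d$, the scheme therefore reaches at most $dN$ cells. In the experiments of [1], one MinHash per coordinate performs worst, and the authors suggest under-utilization of memory as the cause. Concatenating $k$ MinHashes reaches more cells, but changes the target similarity from $J$ to $J^k$.

**The question:** Is the unused memory a defect of MinHash, or is it forced by the Jaccard constraint? If the constraint must hold exactly, it is forced, by [3]. But the problem posed in [1] allows an error $\epsilon$, and an allocation may be tailored to the current vocabulary. We determine how much memory this freedom makes usable, for all $N$ and $\epsilon$.

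Section 2 defines the problem and Section 3 lists the tools. Section 4 gives a construction and a structure theorem, which Section 5 combines into the main result. Section 6 covers related work. Complete proofs are in the appendices.

## 2 Usable Memory of a Dynamic Allocation

Let $U$ be the set of $N$ stored sample ids. A *value* is a nonempty subset of $U$, and $J(A,B)=|A\cap B|/|A\cup B|$.

**Definition 1 (Accurate hash).** A *hash* is a random function $h$ from the values to a finite set of cells. It is *$\epsilon$-accurate* if

$$\big|\Pr[h(A)=h(B)]-J(A,B)\big|\le\epsilon\qquad\text{for all values }A,B.$$

There is no restriction on the number of cells or on how $h$ is computed.

This is one coordinate of the randomized allocation problem (RSCMA) of [1]. That problem asks that, for each pair of values, the fraction of coordinates with a shared cell be within $\epsilon$ of $J$ with probability $1-\delta$. If a solution covers all values, a uniformly random coordinate of it is $(\epsilon+\delta)$-accurate. Conversely, by Hoeffding's inequality, $d$ independent $\epsilon$-accurate hashes solve RSCMA with error $2\epsilon$ and $\delta=2e^{-2d\epsilon^2}$. The definition also covers allocators that keep state but never move a value: present the current vocabulary first, and then all remaining values.

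Counting reachable cells would be misleading, since a hash can spend probability $\epsilon$ on giving every value its own cell. We count the cells needed to serve most reads.

**Definition 2 (Usable memory).** Fix a miss rate $\beta\in(0,1)$. A *workload* is a probability distribution $\nu$ on values. Let $w_\beta(h)$ be the least $w$ such that, for every workload, one can choose a set $K=K(h)$ of at most $w$ cells with

$$\Pr_{h,\;A\sim\nu}[h(A)\notin K]\le\beta.$$

The *usable memory* $W_\beta(N,\epsilon)$ is the maximum of $w_\beta(h)$ over all $\epsilon$-accurate hashes.

Thus $dW_\beta$ cells serve an expected $1-\beta$ fraction of the reads of any $d$-dimensional solution with this accuracy.

**Thought experiment:** Let $S,T$ be disjoint values. The events $h(S\cup T)=h(S)$ and $h(S\cup T)=h(T)$ have probabilities summing to at least $1-2\epsilon$. Their intersection has probability at most $\epsilon$. Hence

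$$\Pr\big[h(S\cup T)\notin\{h(S),h(T)\}\big]\le3\epsilon. \tag{1}$$

Removing one element at a time shows that $h(A)$ is the cell of some singleton, except with probability $3\epsilon N$. This settles the range $\epsilon\ll1/N$.

Beyond that range, the conclusion itself fails. Take MinHash, but give $\{x\}$ a fresh cell whenever $x$ is among the first $\lfloor\epsilon N/2\rfloor$ elements of the order. This hash is $\epsilon$-accurate, and for $\epsilon\ge2/N$ the cell $h(U)$ never belongs to a singleton. A different argument is needed to reach $\epsilon\approx1/\log N$.

## 3 Hashing Schemes and Tools

### 3.1 Locality Sensitive Hashing

A random function $l$ on a finite set has *kernel* $\phi(A,B)=\Pr[l(A)=l(B)]$. Concatenating $k$ independent copies gives kernel $\phi^k$, and $k$ is called the *power*. MinHash returns the first element of $A$ in a uniformly random order of $U$. Its kernel is $J$ [2].

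### 3.2 Linearity Testing

We use the test of [7], with the following bound from [8]. For every $F:2^A\to\{0,1\}$ there is a parity $\chi(S)=|S\cap Z|\bmod2$, where $Z\subseteq A$, such that for independent uniform $S,T\subseteq A$,

$$\Pr[F(S)\ne\chi(S)]\le\Pr[F(S\triangle T)\ne F(S)\oplus F(T)]. \tag{2}$$

### 3.3 Poisson Sampling

Let $C$ be a multiset of $\mathrm{Poisson}(n)$ many i.i.d. objects, and let $P$ be one more independent object with the same law. The Mecke formula [10, Theorem 4.1] states that for nonnegative measurable $f$,

$$\mathbb E\sum_{P_0\in C}f(P_0,C)=n\,\mathbb E f(P,C+P). \tag{3}$$

## 4 Private Cells and Their Limits

We first show that a well-separated vocabulary can be given private cells while every future value is still treated almost correctly.

**Theorem 1 (Private cells).** *Let $\phi$ be the kernel of a random function on a finite set $\mathcal X$, and let $0<\gamma<1/4$. Suppose distinct members of $\mathcal V\subseteq\mathcal X$ have $\phi\le\gamma$. For every $k\ge1$ there is a random function $h$ on $\mathcal X$, always injective on $\mathcal V$, such that for all $A,B\in\mathcal X$,*

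$$\phi(A,B)^k-\epsilon_k\le\Pr[h(A)=h(B)]\le\phi(A,B)^k,$$

*where*

$$\epsilon_1=\frac{3}{\ln(1/(4\gamma))},\qquad \epsilon_k=4(4\gamma)^{(k-1)/2}\quad(k\ge2).$$

**Proof sketch:** Append to the hash of $A$ the list of vocabulary members in its bucket whose similarity to $A$ reaches a threshold. For $k=1$, choose the threshold uniformly on a logarithmic scale. See Appendix A.

**Interpretation:** At power one, removing collisions of probability $\gamma$ costs an error of order $1/\log(1/\gamma)$ on other pairs. Section 5 shows that this cost is necessary.

The next theorem goes in the other direction. The cell of a value can usually be found in a table indexed by a few of its samples.

**Theorem 2 (Few samples determine a cell).** *There is an absolute constant $c_0$ with the following property. Let $h$ be $\epsilon$-accurate, let $r,s\ge1$ be integers, and let $0<\eta\le1/3$. Let $\nu$ be a workload on values with $s\le|A|<2s$. There are a family $\mathcal T$ of values of size at most $r$ and a map $g$ from $\mathcal T$ to cells, both chosen as functions of $h$, such that*

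$$\Pr_{h,\;A\sim\nu}\big[h(A)=g(S)\text{ for some }S\in\mathcal T,\ S\subseteq A\big]\ \ge\ 1-c_0\Big(\eta+\frac{\epsilon\ln(2+s/r)}{\eta^3}\Big).$$

*For $r=1$, we can also ensure $|\mathcal T|\le16N/(\eta^2s)$.*

**Proof sketch:** Linearity testing identifies a sample in each value that is responsible for its cell. We halve $A$ repeatedly and follow that sample. There are $2^j$ pieces at depth $j$, so a direct union bound loses $2^j\epsilon$. We instead examine each piece inside a random union of order $2^j$ pieces with the same law. One accuracy constraint then accounts for all pieces at that depth, and the loss per level does not grow with $j$. See Appendix B.

**Interpretation:** Optimizing $\eta$ gives failure probability $O\big((\epsilon\ln(2+s/r))^{1/4}\big)$. If $\epsilon\ln(2+s)$ is a small constant, values occurring in about $s$ samples are mostly served by $O(N/s)$ cells per coordinate, however many such values there are.

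## 5 Usable Memory for Recommendation Systems

**Theorem 3 (Usable memory).** *For every $\beta\in(0,1)$ there are $c_1,c_2>0$ such that, for all $N\ge1$ and $0<\epsilon\le1$,*

$$\frac{1-\beta}{e}\,N\exp\!\big(Ne^{-24/\epsilon}\big)\ \le\ W_\beta(N,\epsilon)\ \le\ c_1N\exp\!\big(Ne^{-c_2/\epsilon}\big).$$

**Proof sketch:** For the lower bound, apply Theorem 1 to a vocabulary of at least $\exp(\gamma^2N/8-1)$ values with pairwise similarity at most $\gamma$. For the upper bound, count the table entries in Theorem 2. See Appendix C.

**Interpretation:** For $\epsilon\le c_2/\ln N$, the usable memory is $\Theta(N)$, so MinHash is optimal up to a constant factor. For $\epsilon\ge48/\ln N$ and large $N$, it exceeds $\exp(\sqrt N)$.

**Size of the stored sample:** The analysis in [1] asks how many samples are needed to estimate $J$. Theorem 3 adds a second requirement. Using $w$ cells per coordinate takes $\min\{\Theta(w),\,e^{\Theta(1/\epsilon)}\ln w\}$ samples, for small $\epsilon$ and large $w$.

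**Optimality of Theorem 1 at power one:** Fix $\gamma$ and take the vocabulary in the sketch above. If an $\epsilon$-accurate hash is injective on it, Theorem 3 with $\beta=1/2$ gives

$$\tfrac12\exp(\gamma^2N/8-1)\le c_1N\exp(Ne^{-c_2/\epsilon}).$$

For large $N$ this forces $e^{-c_2/\epsilon}\ge\gamma^2/16$. Hence $\epsilon=\Omega(1/\log(1/\gamma))$.

**Effect of the power:** For the target $J^k$ with $k\ge2$, use Theorem 1 with $4\gamma=(\epsilon/4)^{2/(k-1)}$. It gives private cells to at least

$$\exp\!\big((\epsilon/4)^{4/(k-1)}N/128-1\big)$$

values. The coefficient of $N$ is now polynomial in $\epsilon$. At power one it is necessarily exponentially small in $1/\epsilon$.

## 6 Related Work

**Exact Jaccard hashing:** The closest result is that of Broder and Mitzenmacher [3]. They show that a scheme whose collision probabilities equal $J$ is equivalent to a min-wise independent family, which bounds the number of cells by $N$. Approximately min-wise independent families [4] allow error, but they are still permutations, so the same bound holds by construction.

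**Other optimality questions:** Bavarian et al. [5] prove optimality of MinHash collision probabilities for correlated sampling, where the output must be an element of the input. Li and König [6] study how few output bits suffice. Data-dependent hashing [11] adapts to a dataset to improve the gap between near and far pairs, without preserving a whole kernel.

**Techniques:** Recognizing a single coordinate by parity and conjunction tests is standard [7, 8, 9], and Lemma 1 applies that method. Decoding by majority over random contexts is familiar from direct product testing [12]. Random thresholds are standard in metric partitioning [13]. The two packing arguments below are of Johnson and Gilbert–Varshamov type.

**Comparison:** Theorem 2 allows arbitrary cell labels and adversarial errors on every pair. To our knowledge, neither the threshold $1/\log N$ nor the growth of usable memory beyond it was previously known.

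## 7 Conclusion

The unused memory of LMA at power one is forced by the Jaccard constraint, up to errors of order $1/\log N$. Larger errors or larger powers allow far more cells on suitable vocabularies. Our constants are not optimized, and we make no claim about the accuracy of trained models. The best constant in the exponent of Theorem 3, and a matching upper bound for $J^k$ with $k\ge2$, remain open.

## Appendix A: Private Cells

Let $l$ have kernel $\phi$. Put $\tau=2\sqrt\gamma<1$ and $\mathcal F_A=\{V\in\mathcal V:\phi(V,A)\ge\tau\}$. For any $n$ distinct members $V_i$ of $\mathcal F_A$, Bonferroni's inequality for the events $l(V_i)=l(A)$ gives

$$n\tau\le\sum_{i=1}^n\phi(V_i,A)\le1+\binom n2\gamma.$$

For $n=\lfloor2/\tau\rfloor+1$, the left side exceeds $2$ and the right side is at most $7/4$. So $\mathcal F_A$ has fewer members than this. Applying the inequality to all of $\mathcal F_A$, we obtain

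$$|\mathcal F_A|\le2/\tau,\qquad\sum_{V\in\mathcal F_A}\phi(V,A)\le3/2. \tag{4}$$

Let $l_k$ be the concatenation of $k$ independent copies of $l$. Let $\theta\in[\tau,1]$ be an independent threshold, and define

$$h(A)=\Big(l_k(A),\ \{V\in\mathcal V:\ l_k(V)=l_k(A),\ \phi(V,A)\ge\theta\}\Big).$$

For $V\in\mathcal V$, the second component of $h(V)$ is $\{V\}$, because $\gamma<\theta\le1$. So $h$ is injective on $\mathcal V$. The first component gives the upper bound on collisions.

Fix $A,B$. Let $a_V\le b_V$ be the numbers $\phi(V,A),\phi(V,B)$ in increasing order. If $l_k(A)=l_k(B)$ but $h(A)\ne h(B)$, some $V$ collides with both under $l_k$ and satisfies $a_V<\theta\le b_V$. The lost collision probability is therefore at most

$$\sum_{V\in\mathcal F_A\cup\mathcal F_B}a_V^k\,\Pr[a_V<\theta\le b_V].$$

For $k\ge2$, take $\theta=\tau$. By (4), the sum is at most $(4/\tau)\tau^k=\epsilon_k$.

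For $k=1$, take $\ln\theta$ uniform on $[\ln\tau,0]$. Since $a\ln(b/a)\le b/e$, each term is at most $b_V/(e\ln(1/\tau))$. By (4), these $b_V$ sum to at most $3$. The loss is at most $3/(e\ln(1/\tau))\le\epsilon_1$. ∎

## Appendix B: Few Samples Determine a Cell

All implied constants in this appendix are absolute.

### B.1 The sample responsible for a cell

**Lemma 1.** *There is a map $z$, determined by $h$, with $z(A)\in A$, such that for some $\epsilon'=O(\epsilon)$, every fixed value $A$ and every fixed $S\subseteq A$:*

(a) $\Pr[z(A)\in S]\le|S|/|A|+\epsilon'$.

(b) $\Pr\big[z(A)\in S\text{ and }(z(S),h(S))\ne(z(A),h(A))\big]\le\epsilon'$.

**Proof.** For $S\subseteq A$, put $F(S)=F_A(S)=\mathbf 1[h(S)=h(A)]$, with $F(\emptyset)=0$. For disjoint $S,T\subseteq A$, consider the integer

$$\Delta=F(S)+F(T)-F(S\cup T)\ge-1.$$

Accuracy gives $\mathbb E\Delta\le3\epsilon$, and (1) gives $\Pr[\Delta=-1]\le3\epsilon$. Thus

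$$\Pr[\Delta\ne0]\le\mathbb E|\Delta|=\mathbb E\Delta+2\Pr[\Delta=-1]\le9\epsilon.$$

For arbitrary $S,T\subseteq A$, apply this to the three pairs among $S\setminus T$, $T\setminus S$ and $S\cap T$. Except with probability $27\epsilon$, we get $F(S)+F(T)=F(S\triangle T)+2F(S\cap T)$. Since $F$ is Boolean, this means

$$F(S\triangle T)=F(S)\oplus F(T),\qquad F(S\cap T)=F(S)F(T). \tag{5}$$

Let $\chi$ be a parity nearest to $F$, with support $Z$. By (2), its expected distance from $F$ is at most $27\epsilon$. For fixed $S$ and uniform $T$, both $T$ and $S\triangle T$ are uniform. Applying (5) to these two sets gives

$$\Pr[F(S)\ne\chi(S)]\le81\epsilon. \tag{6}$$

Since $F(A)=1$, it follows that $\Pr[Z=\emptyset]\le81\epsilon$.

If $|Z|\ge2$, then $\chi(S\cap T)\oplus\chi(S)\chi(T)$ is a nonzero bilinear form over $\mathbb F_2$. It equals $1$ on at least a quarter of all pairs $(S,T)$. By (5) and (6), $\Pr[|Z|\ge2]\le4(27+3\cdot81)\epsilon$.

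Let $z(A)$ be the element of $Z$ when $|Z|=1$, and a fixed element of $A$ otherwise. Then for every fixed $S\subseteq A$,

$$\Pr\big[F_A(S)\ne\mathbf 1[z(A)\in S]\big]=O(\epsilon). \tag{7}$$

This proves (a), and the part of (b) concerning $h$.

For the rest, let $S$ be nonempty and let $T$ be a uniform subset of $S$. Suppose $z(A)\in S$ and the event in (7) occurs for none of the inclusions $S\subseteq A$, $T\subseteq A$, $T\subseteq S$. Then $h(S)=h(A)$, so $F_S(T)=F_A(T)$. Hence $T$ contains both or neither of $z(S),z(A)$. But $T$ separates two distinct elements of $S$ with probability $1/2$. Therefore $\Pr[z(A)\in S,\ z(S)\ne z(A)]=O(\epsilon)$. ∎

### B.2 Pieces and crowds

Replace $\nu$ by its average with the uniform distribution on $s$-element sets. Any failure probability for the original workload is at most twice that for the new one. Fix $Q\subseteq U$ with $|Q|=\lfloor\eta s\rfloor$.

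A *configuration* is a finite set $X\subset U\times[0,1]$ whose second coordinates, called marks, are distinct. Write $\bar X$ for its projection to $U$. The marks only distinguish repeated copies of a sample. Define the *winner* $\omega(X)$ and the *outcome* $G(X)$ as follows.

- If $\bar X\cup Q$ is empty, or $z(\bar X\cup Q)\in Q$, put $\omega(X)=G(X)=\bot$.
- Otherwise, let $\omega(X)$ be the copy of $z(\bar X\cup Q)$ in $X$ with the least mark, and put $G(X)=(\omega(X),h(\bar X\cup Q))$.

For $Y\subseteq X$, call $(X,Y)$ *inconsistent* if $\omega(X)\in Y\cup\{\bot\}$ but $G(Y)\ne G(X)$. Lemma 1(b), applied to $\bar Y\cup Q\subseteq\bar X\cup Q$, shows that whenever $(X,Y)$ is independent of $h$,

$$\Pr[(X,Y)\text{ is inconsistent}]\le\epsilon'. \tag{8}$$

Put

$$t=\ln(1/\eta),\qquad n_j=2^j\eta^2/t.$$

A *level-$j$ piece* is obtained by drawing $A\sim\nu$ and taking, independently for each $x\in A$, $\mathrm{Poisson}(t2^{-j})$ copies of $x$ with independent uniform marks. A *level-$j$ crowd* $C_j$ consists of $\mathrm{Poisson}(n_j)$ independent level-$j$ pieces. We use the same symbol for a crowd and for its union. All pieces and crowds are independent of $h$. Note that

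$$\mathbb E|C_j|\le2\eta^2s,$$

where $|C_j|$ counts points.

Split each piece into halves, $P=P'\cup P''$, by tossing a fair coin for each point. Given $A$, the halves are independent level-$(j+1)$ pieces drawn from $A$. Splitting all pieces of a crowd gives $C_j=C'\cup C''$, with two properties:

- Given the number of pieces and their underlying values, $C'$ and $C''$ are i.i.d.
- The union of two fully independent copies of $C'$ has the law of $C_{j+1}$.

We also need a consequence of (3). Let $\sigma(C)$ be a point or $\bot$, and let $\mathcal E(C)$ be an event. Both may depend on the crowd $C$, its splitting, and other independent randomness. The pieces of a crowd are almost surely disjoint, so at most one contains $\sigma(C)$. Hence, for a further independent level-$j$ piece $P$,

$$\Pr\big[\sigma(C_j+P)\in P\text{ and }\mathcal E(C_j+P)\big]\le\frac{\Pr[\mathcal E(C_j)]}{n_j}. \tag{9}$$

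### B.3 Crowds rarely win, at all levels together

**Lemma 2.** *Let $u_j=\Pr[G(C_j)=\bot\mid h]$. For every $L\ge1$,*

$$\Pr\big[\min_{0\le j\le L}u_j<0.9\big]=O(\eta+\epsilon L).$$

**Proof.** Split $C_j=C'\cup C''$ and put $v=\Pr[G(C')=\bot\mid h]$. Conditional independence and Jensen's inequality give

$$\Pr[G(C')=G(C'')=\bot\mid h]\ge v^2.$$

If both outcomes are $\bot$ and $G(C_j)\ne\bot$, then $(C_j,C')$ or $(C_j,C'')$ is inconsistent. By (8), $\mathbb E(v^2-u_j)_+\le2\epsilon'$.

Next, write $C_{j+1}$ as the union of two independent copies of $C'$. If $G(C_{j+1})=\bot$, both copies have outcome $\bot$ unless one of two pairs is inconsistent. So $\mathbb E(u_{j+1}-v^2)_+\le2\epsilon'$. Together,

$$\mathbb E(u_{j+1}-u_j)_+\le4\epsilon'.$$

By Lemma 1(a) and $\max\{1,|Q|\}\ge\eta s/2$,

$$\mathbb E(1-u_L)\le\frac{\mathbb E|C_L|}{\max\{1,|Q|\}}+\epsilon'\le4\eta+\epsilon'.$$

Finally, $1-\min_{j\le L}u_j\le1-u_L+\sum_{j<L}(u_{j+1}-u_j)_+$. Apply Markov's inequality. ∎

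### B.4 One halving step

A configuration $P$ *claims* $(p,y)$ *at level $j$* if $p\in P$ and, for an independent crowd $C_j$,

$$\Pr[G(P\cup C_j)=(p,y)\mid h,P]>1/2.$$

A split level-$j$ piece is *bad* if $u_{j+1}\ge0.9$, the piece claims some $(p,y)$ at level $j$, and the half containing $p$ does not claim $(p,y)$ at level $j+1$.

**Lemma 3.** *A split level-$j$ piece is bad with probability at most $40\epsilon'/n_j$.*

**Proof.** Let the piece be $P=P'\cup P''$. Independently draw a split level-$j$ crowd $C=C'\cup C''$ and a level-$(j+1)$ crowd $R$. Let $\mathcal B$ be the event

$$\omega(P\cup C)\in P',\qquad G(R)=\bot,\qquad G(P'\cup R)\ne G(P\cup C).$$

Condition on $h$ and on a bad split piece whose claim $(p,y)$ has $p\in P'$. Then $G(P\cup C)=(p,y)$ with probability greater than $1/2$. Independently, with probability at least $0.9-0.5$, both $G(R)=\bot$ and $G(P'\cup R)\ne(p,y)$. So $\mathcal B$ has conditional probability at least $1/5$. By the symmetry of the two halves,

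$$\Pr[P\text{ is bad}]\le10\Pr[\mathcal B].$$

Put $X=P\cup C\cup R$ and $Y=P'\cup C'\cup R$. Consider four events:

1. $\omega(P\cup C)\in P$ and $(X,R)$ is inconsistent.
2. $\omega(P\cup C)\in P$ and $(X,P\cup C)$ is inconsistent.
3. $\omega(P\cup C)\in P$ and $(X,Y)$ is inconsistent.
4. $\omega(Y)\in P'$ and $(Y,P'\cup R)$ is inconsistent.

Suppose $\mathcal B$ occurs and none of these does. Since $G(R)=\bot$, the absence of event 1 gives $\omega(X)\notin R$. The absence of event 2 then gives $G(X)=G(P\cup C)$, so $\omega(X)\in P'$. The absence of events 3 and 4 gives, in turn, $G(X)=G(Y)=G(P'\cup R)$. This contradicts $\mathcal B$.

In events 1–3, the winner and the pair are functions of the split crowd $C+P$ and of the independent data $(h,R)$. By (8) and (9), each event has probability at most $\epsilon'/n_j$.

In event 4, regard $P'$ as an extra piece of $R$. It is a level-$(j+1)$ piece independent of $(h,C',R)$. The winner and the pair are functions of $R+P'$ and $(h,C')$. So this event has probability at most $\epsilon'/n_{j+1}$.

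Hence $\Pr[\mathcal B]\le4\epsilon'/n_j$. ∎

### B.5 Proof of Theorem 2

Put

$$M=6t(1+s/r),\qquad L=\lceil\log_2(M^2/\eta)\rceil=O\big(t\ln(2+s/r)\big).$$

**The table.** Let $\mathcal T$ consist of the values $S$ with $|S|\le r$ for which some cell $y$ satisfies

$$\Pr\big[z(S\cup\bar C_L\cup Q)\in S,\ \ h(S\cup\bar C_L\cup Q)=y\ \big|\ h\big]>1/2.$$

This cell is unique, and we define $g(S)=y$.

Draw $A\sim\nu$ and a level-0 piece $P_0$ from $A$. Split $P_0$ recursively to depth $L$. Each of the $2^j$ nodes at depth $j$ has the law of a level-$j$ piece.

**The root.** Let $p_0$ be the copy of $z(A)$ in $P_0$ with the least mark, if there is one. Draw an independent crowd $C_0$ and put $B=A\cup\bar C_0\cup Q$. By Lemma 1(a),

$$\Pr[z(B)\in\bar C_0\cup Q]\le2\eta^2+\eta+\epsilon'.$$

Given $A$, the piece $P_0$ is independent of $z(B)$. Hence $\Pr[z(B)\in A\setminus\bar P_0]\le e^{-t}=\eta$.

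Outside these two events, $z(B)\in\bar P_0\setminus(\bar C_0\cup Q)$. Apply Lemma 1(b) to the subsets $A$ and $\bar P_0\cup\bar C_0\cup Q$ of $B$. With probability $1-O(\eta+\epsilon)$, the point $p_0$ exists and $G(P_0\cup C_0)=(p_0,h(A))$.

The pair $(p_0,h(A))$ does not depend on $C_0$. By Markov's inequality, the root claims it at level 0 except with probability $O(\eta+\epsilon)$.

**The descent.** By Lemma 3, the probability that some node of depth less than $L$ is bad is at most

$$\sum_{j<L}2^j\,\frac{40\epsilon'}{n_j}=\frac{40\epsilon'Lt}{\eta^2}.$$

Suppose the root makes its claim, no node is bad, and $u_j\ge0.9$ for all $j\le L$. By induction, the leaf containing $p_0$ claims $(p_0,h(A))$ at level $L$.

**The leaves.** Given $A$, the size of a leaf is Poisson with mean $\mu\le2st2^{-L}$. It exceeds $r$ with probability at most

$$\frac{\mu^{r+1}}{(r+1)!}\le\Big(\frac{e\mu}{r+1}\Big)^{r+1}\le(M2^{-L})^{r+1}\le(M2^{-L})^2.$$

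So all leaves have size at most $r$, except with probability $M^22^{-L}\le\eta$.

A leaf $P$ of size at most $r$ that claims $(p_0,h(A))$ satisfies $\bar P\subseteq A$, $\bar P\in\mathcal T$ and $g(\bar P)=h(A)$. Including Lemma 2, the total failure probability is $O(\eta+\epsilon Lt/\eta^2)$. Since $t^2=O(1/\eta)$, this is the stated bound.

**The table size for $r=1$.** Here $st2^{-L}\le1/36$. Fix $x\in U$. Because $\nu$ gives weight $1/2$ to the uniform distribution on $s$-sets, the number of pieces of $C_L$ that consist of a single copy of $x$ is Poisson with mean at least

$$n_L\cdot\frac{s}{2N}\cdot t2^{-L}e^{-st2^{-L}}\ \ge\ \kappa:=\frac{\eta^2s}{4N}.$$

This number is independent of the other pieces. Conditioned on its being positive, $\bar C_L$ therefore has the unconditional law of $\{x\}\cup\bar C_L$. So $\{x\}\in\mathcal T$ implies

$$\Pr[z(\bar C_L\cup Q)=x\mid h]\ge\tfrac12(1-e^{-\kappa})\ge\kappa/4.$$

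These events are disjoint for different $x$. Hence $|\mathcal T|\le4/\kappa=16N/(\eta^2s)$. ∎

## Appendix C: Usable Memory

**A separated vocabulary.** Let $0<\gamma<1/4$. Put $q=\lceil e^2/\gamma\rceil\le8/\gamma$ and $s=\lfloor N/q\rfloor$. If $s\ge1$, take $s$ disjoint groups of $q$ samples, and consider the values consisting of one sample from each group. By the Chernoff bound, a uniformly random such value meets a fixed one in at least $\gamma s$ samples with probability at most

$$\big(e/(q\gamma)\big)^{\gamma s}\le e^{-\gamma s}.$$

Greedy selection gives a vocabulary $\mathcal V$ with pairwise $J\le\gamma$ and

$$|\mathcal V|\ge e^{\gamma s}\ge\exp(\gamma^2N/8-1).$$

If $s=0$, a single value meets this bound.

**Lower bound.** A hash that is always injective on $\mathcal V$ has $w_\beta\ge(1-\beta)|\mathcal V|$, as the uniform workload on $\mathcal V$ shows. MinHash is injective on singletons, so $W_\beta\ge(1-\beta)N$. This proves the lower bound when $N\le e^{24/\epsilon}$.

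Otherwise, apply Theorem 1 with $k=1$ and $\gamma=e^{-3/\epsilon}/4$. Since $\gamma^2/8\ge e^{-11/\epsilon}$,

$$W_\beta\ge\frac{1-\beta}{e}\exp(Ne^{-11/\epsilon}).$$

In this case $\ln N\le\sqrt N\le Ne^{-12/\epsilon}$. Hence

$$\ln N+Ne^{-24/\epsilon}\le2Ne^{-12/\epsilon}\le Ne^{-11/\epsilon},$$

which proves the lower bound.

**Upper bound.** Choose $\eta\le1/3$ and $a>0$, depending only on $\beta$, with $c_0(\eta+a/\eta^3)\le\beta$. Suppose $1\le r\le N$ satisfies

$$\epsilon\ln(2+N/r)\le a. \tag{10}$$

Split a workload into the size classes $[s,2s)$ for $s=1,2,4,\dots$. There are at most $N$ classes. Apply Theorem 2 to the conditional workload on each class of positive probability, and let $K$ contain all cells in the resulting tables. The miss rate is at most $\beta$. Counting table entries gives

$$W_\beta\le N(eN/r)^r,\qquad\text{and}\qquad W_\beta\le32N/\eta^2\ \text{ if }r=1.$$

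Put $\rho=e^{a/\epsilon}$. First suppose that $\rho$ exceeds a sufficiently large absolute constant. Then $r=\lceil2N/\rho\rceil$ is at most $N$ and satisfies (10). If $r=1$, we are done. Otherwise $r\le4N/\rho$, and

$$r\ln(eN/r)\le\frac{4N}{\rho}\ln(e\rho/2)\le\frac{N}{\sqrt\rho}=Ne^{-a/(2\epsilon)}.$$

In the remaining case, $\epsilon$ is bounded below by a positive constant depending only on $\beta$. Choose $c_2\le a/2$ small enough that $e^{-c_2/\epsilon}\ge\ln2$ throughout that range, and use the trivial bound $W_\beta\le2^N$. The theorem follows with $c_1=32/\eta^2$. ∎
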